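# Optimal Rates for Smooth Minimax Optimization with a Convex Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the first-order complexity of minimizing $f(x)=\max_y g(x,y)$ when $g$ is smooth and concave in $y$, and convexity is assumed of $f$ alone. Such problems need not have a saddle point. For convex $f$ the complexity is $\widetilde\Theta(\varepsilon^{-5/4})$, compared with $\Theta(\varepsilon^{-1})$ for convex–concave $g$. For strongly convex and weakly convex $f$ with condition number $\kappa$, a nonconvex payoff costs an extra factor $\kappa^{1/4}$. The upper bounds are deterministic, and the lower bounds hold for all randomized algorithms. The algorithm is a recursive accelerated method that tolerates adversarial gradient errors of a size usually associated with unbiased noise. With stochastic gradients the gap is larger: the complexity is $\widetilde\Theta(\varepsilon^{-4})$, compared with $\Theta(\varepsilon^{-2})$.

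## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^p}\Big[f(x)=\max_{y\in\mathcal Y}g(x,y)\Big],\qquad \nabla g\text{ is }L\text{-Lipschitz},\quad g(x,\cdot)\text{ is concave},\tag{1}$$

where $\mathcal Y$ is convex and compact with diameter at most $D$. Thekumparampil, Jain, Netrapalli and Oh [TJNO19] proved two rates for it. If every $g(\cdot,y)$ is strongly convex, their DIAG method minimizes $f$ with $\widetilde O(\varepsilon^{-1/2})$ gradients. With no convexity, Prox-DIAG finds a stationary point with $\widetilde O(\varepsilon^{-3})$ gradients. Both exponents are optimal [OX21, PZL26].

The fast rate assumes convexity of the *payoff* $g$, although the function being minimized is the *value function* $f$. These assumptions differ. The payoff $x^2/2-2(y-\sin x)^2$ on $\mathbb R\times[-1,1]$ has value function $x^2/2$, yet it is nonconvex in $x$ and has no saddle point. The same distinction appears at strict local minimax points [JNJ20], where second-order conditions make the local value function strongly convex while $\nabla^2_{xx}g$ may be indefinite.

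Is convexity of $f$ enough for the fast rates? There is reason to expect so. If $f$ is $\sigma$-strongly convex and $g(x,\cdot)$ is $\sigma_y$-strongly concave, an accelerated proximal point method needs $\widetilde O(L/\sqrt{\sigma\sigma_y})$ gradients, as it does for a strongly convex payoff. Regularizing in $y$ would then seem to settle the concave case. But regularization can destroy the convexity of $f$. We show that the resulting loss is unavoidable, and we determine its size.

**Summary of contributions** (see Table 1):

1. We give a deterministic accelerated method for gradients whose cost is inversely proportional to their error (Theorem 1), and derive rates for strongly convex, convex and weakly convex $f$ (Theorem 2).
2. We prove lower bounds for randomized algorithms that match the leading terms in every parameter, up to logarithms (Theorem 3).
3. We find the optimal rate for convex $f$ with stochastic gradients (Theorem 4).

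| Property | Assumed of every $g(\cdot,y)$ | Assumed of $f$: uniform accuracy | Assumed of $f$: **our upper and lower bounds** |
|---|---|---|---|
| $\sigma$-strongly convex | $\kappa^{1/2}D\sqrt{L/\varepsilon}$ | $\kappa D\sqrt{L/\varepsilon}$ | $\kappa^{3/4}D\sqrt{L/\varepsilon}$ |
| Convex | $LRD/\varepsilon$ | $(L/\varepsilon)^{3/2}R^2D$ | $(L/\varepsilon)^{5/4}R^{3/2}D$ |
| $\rho$-weakly convex | $\rho LD\Delta/\varepsilon^3$ | $\rho^{1/2}L^{3/2}D\Delta/\varepsilon^3$ | $\rho^{3/4}L^{5/4}D\Delta/\varepsilon^3$ |
| Convex, noisy gradients | $\varepsilon^{-2}$ | $\varepsilon^{-9/2}$ | $\varepsilon^{-4}$ |

*Table 1: Leading terms up to logarithms. Here $\kappa=L/\sigma$, $R$ is the initial distance and $\Delta$ is the initial gap. The second column follows from [LJJ20, JNT11]. The third is the cost of an accelerated proximal method that solves all subproblems to the same accuracy.*

**Related works:** For convex payoffs, the optimal dependence on $\kappa$ is given by [LJJ20, OX21]. Lower bounds of order $\varepsilon^{-3}$ for general nonconvex–concave problems appear in [PZL26, WGY26, ZXS26], and for randomized algorithms in [SO26]. They correspond to $\rho=L$ in Table 1. Convexity of the value function is a common assumption in bilevel optimization with a strongly convex lower level [GW18, JL23], where inner accuracy costs only a logarithm. An analogous loss, $n^{1/4}$, occurs for convex sums of $n$ nonconvex functions [AZ18a, ZG19].

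Acceleration with inexact gradients is analyzed in [dA08, DGN14], and [VG24] optimizes accuracy schedules for given methods. Randomized multilevel estimators reduce gradient bias [ACJJS21, HCH21]. They offer a randomized route to our upper bounds, and we use them in Section 5. Our deterministic method alternates recursively between the accelerated proximal extragradient step of [MS13] and the recursive regularization of [AZ18b].

The lower bound uses flat regions and random directions [WS16, CDHS20], and dual chains inserted between primal coordinates [LTZJ21, ZYGKH21]. Its new ingredient is an insertion that preserves the value function exactly, with a dual radius independent of the length of the primal chain.

**Notations:** Norms are Euclidean, and $\mathcal P_{\mathcal X}$ is projection onto $\mathcal X$. The vector $x_{\le j}$ is $x$ with all coordinates after the $j$th set to zero. The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides powers of logarithms of the problem parameters.

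**Paper organization:** Section 2 fixes the model. Sections 3 and 4 prove the upper and lower bounds, and Section 5 treats noise. One standard estimate is proved in the appendix.

## 2 Preliminaries and background material

### 2.1 Minimax problems

An algorithm knows $\mathcal Y$, a starting point $x_0$ and the problem parameters. One oracle call returns $g$ and $\nabla g$ at a point of $\mathbb R^p\times\mathcal Y$. Dimensions are unrestricted. Write $f^*=\inf f$. We consider three settings.

- **(SC)** $f$ is $\sigma$-strongly convex, $\sigma\le L$, and its minimizer is within $R$ of $x_0$. The goal is $f(x)-f^*\le\varepsilon$.
- **(C)** $f$ is convex, has a minimizer within $R$ of $x_0$, and $\varepsilon\le LR^2$. The goal is the same.
- **(WC)** $f+\frac\rho2\|\cdot\|^2$ is convex, $\rho\le L$, $f(x_0)-f^*\le\Delta$, and $\varepsilon^2\le\rho\Delta$. The goal is $\|\nabla f_{1/(2\rho)}(x)\|\le\varepsilon$, where $f_{1/(2\rho)}(x)=\min_{x'}\{f(x')+\rho\|x'-x\|^2\}$.

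Each setting has a condition number $\kappa$, a gradient scale $\gamma$ and a number of stages $S$:

$$(\kappa,\gamma,S)=\begin{cases}(L/\sigma,\ \sqrt{\sigma\varepsilon},\ 1)&\text{in (SC)},\\ (LR^2/\varepsilon,\ \varepsilon/R,\ 1)&\text{in (C)},\\ (L/\rho,\ \varepsilon,\ \rho\Delta/\varepsilon^2)&\text{in (WC)}.\end{cases}$$

### 2.2 The Moreau envelope

Let $F(w)=\min_x\{f(x)+L\|x-w\|^2\}$, with minimizer $\hat x$. The minimized function is $L$-strongly convex and $\nabla F(w)=2L(w-\hat x)$. Hence every $x$ satisfies

$$\|2L(w-x)-\nabla F(w)\|^2\le 8L\big[f(x)+L\|x-w\|^2-F(w)\big].\tag{2}$$

If $f$ is convex, then $F$ is convex and $2L$-smooth, with the same minimizers and minimum value. In (SC), $F$ is also $\sigma/2$-strongly convex.

The next lemma is essentially the guarantee of DIAG [TJNO19]. Appendix A proves it with the logarithm made explicit.

**Lemma 1.** *Given $w$ and $\eta>0$, a deterministic method finds $x$ with $f(x)+L\|x-w\|^2\le F(w)+\eta^2/(8L)$ in*

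$$O\Big(\big(1+\tfrac{LD}{\eta}\big)\log\big(2+\tfrac{LD+\|\nabla F(w)\|}{\eta}\big)\Big)$$

*calls. By (2), this gives $\nabla F(w)$ to within $\eta$.*

We also use a standard property of proximal points. If $H$ is convex with minimizer $x^*$, and $w^+$ minimizes $H+\frac\lambda2\|\cdot-w\|^2$, then

$$\|w^+-w\|^2+\|w^+-x^*\|^2\le\|w-x^*\|^2.\tag{3}$$

## 3 Minimizing a convex value function

Call $H$ *$\mu$-regular* if $H-\frac\mu2\|\cdot\|^2$ is convex and $1$-smooth. Adding $\frac\lambda2\|\cdot-w\|^2$ makes it $(\mu+\lambda)$-regular. A *request with tolerance $\eta$* at $x$ returns an arbitrary vector within $\eta$ of $\nabla H(x)$. By Lemma 1, the main cost of requests with tolerances $\eta_i$ is their *weight* $\sum_i1/\eta_i$.

### 3.1 Conceptual version: two tolerances

The starting point is an accelerated step with two sources of error. Let $\|x_0-x^*\|\le r$, and let $\mathcal X$ be the ball of radius $r$ around $x_0$. Set $z_0=x_0$, $a_t=t/(4\lambda)$ and $A_t=t(t+1)/(8\lambda)$. For $t=1,\dots,K$:

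$$\begin{aligned}
&w_t=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t,\\
&\text{find }x_t\text{ with }\|\nabla H(x_t)+\lambda(x_t-w_t)\|\le\xi,\\
&\text{request }v_t\text{ with }\|v_t-\nabla H(x_t)\|\le\eta,\\
&z_t=\mathcal P_{\mathcal X}(z_{t-1}-a_tv_t).
\end{aligned}\tag{4}$$

**Lemma 2.** *For convex differentiable $H$,*

$$H(x_K)-H(x^*)\le\frac{4\lambda r^2}{K^2}+2\eta r+\frac{K(\xi^2+\eta^2)}{2\lambda}.$$

*All $x_t$ and $w_t$ lie within $2r+K\xi/\lambda$ of $x^*$.*

*Proof.* Put $d_t=\nabla H(x_t)$ and $\delta_t=H(x_t)-H(x^*)$. Convexity gives

$$A_t\delta_t-A_{t-1}\delta_{t-1}\le A_t\langle d_t,x_t-w_t\rangle+a_t\langle d_t,z_{t-1}-x^*\rangle.$$

The second line of (4) implies $\langle d_t,x_t-w_t\rangle\le(\xi^2-\|d_t\|^2)/(2\lambda)$. The last two lines imply

$$a_t\langle d_t,z_{t-1}-x^*\rangle\le2a_t\eta r+\tfrac12\|z_{t-1}-x^*\|^2-\tfrac12\|z_t-x^*\|^2+a_t^2(\|d_t\|^2+\eta^2).$$

Since $a_t^2\le A_t/(2\lambda)$, the terms in $\|d_t\|^2$ have a nonpositive sum. Sum over $t$ and divide by $A_K$.

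For the second claim, $x_t$ is within $\xi/\lambda$ of $w_t^+$, so (3) gives $\|x_t-x^*\|\le\|w_t-x^*\|+\xi/\lambda$. Now use $\|z_t-x^*\|\le2r$ and induction. ∎

Lemma 2 allows $\xi=\eta\sqrt K$ at the cost of a constant. Suppose that a $\mu$-regular problem can be solved to gradient norm $\xi$ with weight $\mu^{-s}/\xi$. With $\lambda\approx\mu K^2$, the $K$ subproblems in (4) then have total weight about

$$K\cdot\frac{(\mu K^2)^{-s}}{\eta\sqrt K}=K^{1/2-2s}\,\frac{\mu^{-s}}{\eta}.$$

This reproduces the assumed bound at $s=1/4$, which suggests a recursion. To close it, we must turn a small objective gap into a small gradient, and keep the recursion shallow.

### 3.2 Error analysis

Fix $c_0=10^{-4}$ and $\bar\mu=c_0^6$. Constants are not optimized.

> **Algorithm 1: Multilevel accelerated gradient**
>
> **Contract**$(H,\mu,x_0,r)$, where $\|x_0-x^*\|\le r$:
>
> 1. If $\mu\ge\bar\mu$, take $\lceil\log40/\log(1+\mu)\rceil$ steps $x\leftarrow x-v/(1+\mu)$ from $x_0$, requesting $v$ with tolerance $\mu r/40$. Return $x$.
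> 2. Otherwise set $K=\lceil\mu^{-1/4}\rceil$, $\lambda=c_0\mu K^2$, $\eta=c_0\mu r$ and $\xi=\eta\sqrt K$. Run (4) with $x_t=\textbf{Solve}(H+\frac\lambda2\|\cdot-w_t\|^2,\mu+\lambda,w_t,3r,\xi)$. Return $x_K$.
>
> **Solve**$(H,\mu,x,R,\xi)$, where $\|x-x^*\|\le R$:
>
> 1. Set $r_0=\xi/(160\mu)$. While $R>r_0$, set $x\leftarrow\textbf{Contract}(H,\mu,x,R)$ and $R\leftarrow R/20$.
> 2. Set $H_0=H$, $x_0=x$, $\mu_j=16^j\mu$ and $r_j=20^{-j}r_0$. Let $J$ be the first index with $\mu_J\ge1$.
> 3. For $j=0,\dots,J-1$, set $H_{j+1}=H_j+\frac{15\mu_j}2\|\cdot-x_j\|^2$ and $x_{j+1}=\textbf{Contract}(H_{j+1},\mu_{j+1},x_j,r_j)$.
> 4. Return $x_J$.

Every function in the recursion is the original $H$ plus a known quadratic. Thus every request is a request for $\nabla H$.

**Theorem 1 (Convergence of Algorithm 1).** *Let $H$ be $\mu$-regular with $\mu\le1$. Let $\|x-x^*\|\le R$ and $0<\xi\le160\mu R$, and put $\Lambda=\log(16/\mu)$. For all admissible errors, Solve returns a point with $\|\nabla H\|\le\xi$. Its requests satisfy*

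$$\sum_i\frac1{\eta_i}\le\Lambda^C\,\frac{\mu^{-1/4}}{\xi},\qquad \#\{\text{requests}\}\le\Lambda^{C\log\Lambda}\,\mu^{-1/2}\log\Big(2+\frac{\mu R}\xi\Big),$$

*and are made within $\Lambda^CR$ of $x^*$.*

*Proof.* For $\mu<\bar\mu$ we have $c_0\sqrt\mu\le\lambda\le4c_0\sqrt\mu$, so $\mu^{2/3}\le\mu+\lambda\le1$. The recursion therefore has depth $O(\log\Lambda)$, and all moduli are below $16$.

**Correctness.** We show by induction on the depth that Contract returns a point within $r/20$ of the minimizer, and that Solve is correct.

In the base case, each step replaces a distance bound $d$ by $(d+\mu r/40)/(1+\mu)$. The final distance is at most $r/40+r/40$.

In the recursive case $K\xi/\lambda=r/\sqrt K\le r$. By Lemma 2 and (3), $3r$ is a valid radius for each successive inner call. Lemma 2 then gives $H(x_K)-H(x^*)\le7c_0\mu r^2$, and strong convexity gives $\|x_K-x^*\|\le r/20$.

In Solve, suppose that $x_j$ is within $r_j$ of the minimizer of $H_j$, as holds for $j=0$. By (3), it is within $r_j$ of the minimizer of $H_{j+1}$. So the next call is valid, and the invariant holds for $j+1$. Moreover $\|x_{j+1}-x_j\|\le r_j+r_{j+1}$, whence $\|x_J-x_j\|\le2r_j$. As $\mu_jr_j=(4/5)^j\mu r_0$,

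$$\|\nabla H(x_J)\|\le(1+\mu_J)r_J+\sum_{j<J}30\mu_jr_j\le152\mu r_0\le\xi.$$

**Cost.** Let $W(\mu)$, $N(\mu)$ and $Z(\mu)$ be the least numbers, at least $1$, with the following property. Every call of Contract with modulus $\mu'\in[\mu,16]$ and radius $r$ has weight at most $W(\mu)\mu'^{-5/4}/r$, makes at most $N(\mu)\mu'^{-1/2}$ requests, and makes them within $Z(\mu)r$ of its minimizer. All three are $O(1)$ for $\mu\ge\bar\mu$.

Summing over Steps 1 and 3, Solve has weight at most

$$\frac{W(\mu)\mu^{-5/4}}{r_0}\Big(\frac{20}{19}+\sum_{j\ge0}\frac{20^j}{32^{j+1}}\Big)\le\frac{CW(\mu)\mu^{-1/4}}\xi.\tag{5}$$

Similarly, it makes at most $CN(\mu)\mu^{-1/2}\log(2+\mu R/\xi)$ requests. They lie within $CZ(\mu)R$ of $x^*$, because $r_0\le R$ and the minimizers of all $H_j$ are within $4r_0$ of $x^*$.

Apply (5) to the inner calls of Contract. Its weight is at most

$$\frac K\eta+K\cdot\frac{CW(\mu^{2/3})(\mu K^2)^{-1/4}}{\eta\sqrt K}\le\frac{CW(\mu^{2/3})\mu^{-5/4}}r.$$

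Its number of requests is at most $K+CK\,N(\mu^{2/3})(\mu K^2)^{-1/2}\Lambda$. Consequently

$$W(\mu)\le CW(\mu^{2/3}),\qquad N(\mu)\le C\Lambda N(\mu^{2/3}),\qquad Z(\mu)\le CZ(\mu^{2/3}).$$

Iterating $O(\log\Lambda)$ times proves the theorem. ∎

**Theorem 2 (Upper bounds).** *In each of (SC), (C) and (WC), a deterministic algorithm reaches the goal with*

$$\widetilde O\Big(S\Big[\kappa^{1/2+o(1)}+\kappa^{1/4}\frac{LD}\gamma\Big]\Big)$$

*oracle calls.*

*Proof.* **(SC).** We may enlarge $R$ so that $R\ge\sqrt{\varepsilon/\sigma}$. Apply Theorem 1 to $H=F/(2L)$ with $\mu=\sigma/(4L)$ and $\xi=\sqrt{\sigma\varepsilon/2}/(2L)$.

Lemma 1 answers a request of tolerance $\eta_i$ with $\widetilde O(1+D/\eta_i)$ calls. Its logarithm is controlled by the weight and location bounds of Theorem 1. Summing over requests gives the stated cost.

The output $w$ satisfies $F(w)-f^*\le\|\nabla F(w)\|^2/\sigma\le\varepsilon/2$. A last use of Lemma 1, with $\eta=2\sqrt{L\varepsilon}$, gives $f(x)\le f^*+\varepsilon$.

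**(C).** Add $\frac{\varepsilon}{2R^2}\|x-x_0\|^2$ to $g$, and solve the resulting (SC) problem to accuracy $\varepsilon/2$. Its minimizer is within $R$ of $x_0$ by (3).

**(WC).** At the current point $x$, add $\rho\|\cdot-x\|^2$ to $g$. The new payoff is $3L$-smooth. Its value function is $\rho$-strongly convex, with minimizer $\hat x$. Use (SC) with accuracy $\varepsilon^2/(128\rho)$ to find $x'$ within $\varepsilon/(8\rho)$ of $\hat x$.

If $\|x'-x\|\le3\varepsilon/(8\rho)$, then $\|\nabla f_{1/(2\rho)}(x)\|=2\rho\|x-\hat x\|\le\varepsilon$, and we return $x$. Otherwise we move to $x'$, and

$$f_{1/(2\rho)}(x)-f_{1/(2\rho)}(x')\ge\rho\|x-\hat x\|^2-\rho\|x'-\hat x\|^2\ge\frac{3\varepsilon^2}{64\rho}.$$

There are therefore $O(S)$ stages. In each of them $\|x-\hat x\|\le\sqrt{\Delta/\rho}$, which supplies the initial radius. ∎

**Remark 1.** The factor $\kappa^{o(1)}$ is $\exp(O((\log\log16\kappa)^2))$. It affects only the first term, which is of lower order as $\varepsilon\to0$.

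## 4 Lower bounds

**Theorem 3 (Lower bounds).** *Assume that $\kappa\ge C$ in (SC) and (C), that $R\ge C\sqrt{\varepsilon/\sigma}$ in (SC), and that $S\ge C$ in (WC). In each setting, every randomized algorithm making at most*

$$cS\Big[\kappa^{1/2}+\kappa^{1/4}\frac{LD}\gamma\Big]$$

*calls fails with probability at least $3/4$ on some instance. The instance has $\mathcal Y$ a Euclidean ball and $f$ smooth.*

Fix two $C^\infty$ functions. The step $\theta$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$. The hinge $\phi$ is convex, equals $0$ on $(-\infty,10]$, has $\phi''>0$ on $[11,12]$, and has $\phi'=1$ on $[13,\infty)$.

### 4.1 Every chain is a value function

Call a $C^2$ function $P:\mathbb R^T\to\mathbb R$ a *chain* if its partial derivatives and the norm of its Hessian are bounded by an absolute constant, and

$$|x_i|\le5\ \text{ for all }i\ge j\quad\Longrightarrow\quad P(x)=P(x_{\le j}).\tag{6}$$

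**Lemma 3.** *For every chain $P$ and integer $m\ge0$, there is a Lipschitz function $g_0(x,y)$, concave in $y$, with the following properties.*

*(a) $\nabla g_0$ is $C$-Lipschitz.*

*(b) $\max_{\|y\|\le34m}g_0(x,y)=P(x)$ for every $x$.*

*(c) The coordinates of $(x,y)$ can be ordered as $z_1,\dots,z_M$, with $z_M=x_T$ and $M-1\ge(T-1)(m+1)$, so that*

$$|z_i|<\tau:=(m+1)^{-1/2}\ \text{ for all }i\ge t\quad\Longrightarrow\quad g_0(z)=g_0(z_{\le t}).$$

*Proof.* For $m=0$ take $g_0=P$, with no dual coordinates. Let $m\ge1$. For $1\le j<T$ define

$$\begin{aligned}
\Gamma_j(x)&=\textstyle\sum_{i>j}(|x_i|-1)_+^2,\\
\pi_j(x)&=\theta(|x_j|-3)\,\big[1-\theta(\Gamma_j(x)-1)\big],\\
q_j(x)&=\big[P(x_{\le j+1})-P(x_{\le j})\big]\big[1-\theta(\Gamma_j(x))\big].
\end{aligned}$$

The switch $\pi_j$ detects that $x_j$ is the last large coordinate. Subtracting $q_j$ hides the next one. We need three facts.

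- On the support of $\pi_j$, we have $|x_j|\ge4$ and $|x_i|<3$ for $i>j$. These closed supports are therefore pairwise disjoint.
- If $q_j(x)\ne0$, then $\Gamma_j(x)<2$, and (6) forces $|x_j|>5$. Hence $\pi_j(x)=1$.
- The functions $\pi_j$ and $q_j$ are bounded by $C$, $C$-Lipschitz and $C$-smooth. Indeed, $\nabla\Gamma_j$ is $2$-Lipschitz with norm $2\sqrt{\Gamma_j}$. Also, $P(x_{\le j+1})-P(x_{\le j})$ and its first two derivatives are bounded when $|x_{j+1}|\le3$.

Give each $j$ dual coordinates $y_{j,0},\dots,y_{j,m}$, and write $s_{j,i}=y_{j,i}/\sqrt m$. Put

$$E(a,s)=\phi(3a-s_0)+\frac1m\sum_{i=1}^m\phi\big(m(s_{i-1}-s_i)\big)+\phi(s_m)-3\phi(a),$$

$$g_0(x,y)=P(x)-\sum_{j<T}\Big[\beta E\big(12\pi_j(x),s_j\big)+q_j(x)\big(1-\theta(s_{j,m}-10)\big)\Big].\tag{7}$$

Choose the absolute constant $\beta$ so that $\beta\phi''\ge\sup|q_j|\cdot\sup|\theta''|$ on $[11,12]$. Each bracket is then convex in $s_j$, so $g_0$ is concave in $y$. Every term is Lipschitz.

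**(a)** A middle term of $E$ equals $m^{-1}\phi(\sqrt m(y_{j,i-1}-y_{j,i}))$. The sum of these terms has a tridiagonal Hessian with bounded entries, so each bracket is $C$-smooth. Near any point, at most one bracket depends on $x$. Different brackets use disjoint dual coordinates. This proves (a).

**(b)** At $s_i=(2-i/m)a$, every argument of $\phi$ in $E(a,s)$ equals $a$. Thus $E=0$ and $\nabla_sE=0$.

Use this point with $a=12\pi_j(x)$ for each $j$. Either $q_j(x)=0$ or $s_{j,m}=12$, so the other term of the bracket also vanishes, together with its $s$-gradient. By concavity this point is a global maximizer, and its value is $P(x)$. At most one of its blocks is nonzero, so its norm is at most $24\sqrt{m(m+1)}<34m$.

**(c)** Use the order $x_1,y_{1,0},\dots,y_{1,m},x_2,y_{2,0},\dots,x_T$. Primal coordinates smaller than $\tau$ do not affect any $\Gamma_j$.

Suppose that $z_t=x_j$. Then $P(x)=P(x_{\le j})$, the brackets with index at least $j$ vanish, and the earlier brackets involve only $z_{\le t}$.

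Suppose that $z_t=y_{j,i}$. Then $\Gamma_j=0$ and $\theta(s_{j,m}-10)=0$. The $q_j$ term therefore turns $P(x)=P(x_{\le j+1})$ into $P(x_{\le j})$. In the $j$th copy of $E$, all terms containing a coordinate after $z_t$ vanish. Later brackets vanish, and earlier ones involve only $z_{\le t}$. ∎

### 4.2 The hard value function

Fix integers $N,B\ge1$ and a real $A\ge\max(N,5)$. We use $T=B(N+1)$ coordinates, ordered in blocks $(u_{b,1},\dots,u_{b,N},w_b)$ for $b=1,\dots,B$. Define

$$u_{b,N+1}=\frac{w_b}{\sqrt N},\qquad u_{1,0}=30A,\qquad u_{b,0}=30A\,\theta\Big(\frac{u_{b-1,N+1}}A\Big)\quad(b\ge2),$$

$$P=\sum_{b=1}^B\Big[\sum_{i=1}^{N+1}\phi(u_{b,i-1}-u_{b,i})-u_{b,0}\Big].$$

Each term involves at most two consecutive coordinates and has bounded first and second derivatives. Under the hypothesis of (6), every term containing a coordinate after the $j$th vanishes. So $P$ is a chain.

We have $P\ge-30AB$ and $P(0)\le0$. Negative curvature comes only from the second derivatives of the $u_{b,0}$. Hence $\nabla^2P\succeq-\frac{C_0}{AN}I$ for an absolute constant $C_0\ge1$, and $P$ is convex when $B=1$.

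Apply Lemma 3 to $P$. Replace each coordinate $z_i$ by $\langle e_i,\mathbf z_i\rangle$, where $\mathbf z_i\in\mathbb R^n$ and $e_i$ is a unit vector. Let $\mathbf x$ and $\mathbf y$ collect the primal and dual blocks. For a large radius $R'$, set

$$g(\mathbf x,\mathbf y)=\omega(\mathbf x)\,g_0(z)+\alpha\|\mathbf x\|^2,\qquad \omega(\mathbf x)=1-\theta\Big(\frac{\|\mathbf x\|}{R'}\Big),\qquad\alpha=\frac1{68AN},\tag{8}$$

with $\mathcal Y=\{\|\mathbf y\|\le34m\}$. Its value function is $f=\omega P+\alpha\|\mathbf x\|^2$. Call $\mathbf x$ *bad* if $|z_M|<1$ or $\|\mathbf x\|>2R'$.

**Lemma 4.** *For all sufficiently large $R'$, independently of $n$ and the $e_i$, the following hold.*

*(a) $g$ is $L_0$-smooth for an absolute constant $L_0$. The function $f$ is $\frac{C_0}{AN}$-weakly convex, and $f(0)-f^*\le30AB$.*

*(b) If $B=1$, then $f$ is $\alpha$-strongly convex, and its minimizer has norm at most $64A\sqrt N$.*

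*(c) Every bad point satisfies $f(\mathbf x)-f^*\ge A/3$. It also satisfies $\|\nabla f_{1/(2\rho)}(\mathbf x)\|\ge\frac1{3\sqrt N}$ for all $\rho\ge\frac{C_0}{AN}$.*

*Proof.* Since $g_0$ and $P$ are Lipschitz, derivatives of $\omega$ change the curvature bounds by amounts that tend to zero as $R'\to\infty$. Make these amounts smaller than $\alpha$. This gives (a) and the strong convexity in (b). The norm bound follows from $\frac\alpha2\|\mathbf x^*\|^2\le30A$.

For (c), we first show that $\|\nabla f\|\ge1/(3\sqrt N)$ at every point within $A\sqrt N$ of a bad point. Such a point either has norm at least $R'$, or has $\omega=1$ and $u_{B,N+1}\le2A$. In the first case the term $2\alpha\mathbf x$ dominates, because $\|\nabla(\omega P)\|$ is bounded independently of $R'$.

In the second case, let $b$ be the first block with $u_{b,N+1}\le2A$. Then $u_{b,0}=30A$, so the total drop along this block is at least $28A>13(N+1)$. Let $i$ be the last index with $u_{b,i-1}-u_{b,i}\ge13$. Then $u_{b,i'}\le15A$ for all $i'\ge i$.

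Increase $u_{b,i},\dots,u_{b,N+1}$ at unit rate. This direction has norm at most $\sqrt{2N}$. The $i$th hinge has derivative $-1$, and the other hinges of block $b$ are constant. Block $b+1$, if present, does not increase, since $\phi'\le1$. The quadratic term has derivative at most $2\alpha(15AN+2AN)=1/2$. Thus $\|\nabla f\|\ge1/(2\sqrt{2N})\ge1/(3\sqrt N)$.

Following the unit-speed gradient flow from a bad point for length $A\sqrt N$ decreases $f$ by at least $A/3$. For the envelope, let $\hat{\mathbf x}$ be the proximal point. Then

$$\|\nabla f_{1/(2\rho)}(\mathbf x)\|=2\rho\|\mathbf x-\hat{\mathbf x}\|=\|\nabla f(\hat{\mathbf x})\|.$$

Use the last expression if $\|\mathbf x-\hat{\mathbf x}\|\le A\sqrt N$, and the middle one otherwise. ∎

### 4.3 Proof of Theorem 3

Take $R'\ge34m$ as in Lemma 4, and draw the $e_i$ independently and uniformly from the sphere. We claim that, for large $n$, an algorithm making at most $M-1$ calls outputs a bad point with probability at least $0.9$. Regard its output as one more query.

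Consider a modified run in which query $t$ is answered using $g_0(z_{\le t})$ in (8). Query $t$ of this run is independent of $e_t,\dots,e_M$. If it has $\|\mathbf x\|\le2R'$, then, conditionally on the query, $\mathbb E z_i^2\le4R'^2/n$ for each $i\ge t$.

So, except with probability $4M^2R'^2/(n\tau^2)$, every such query has $|z_i|<\tau$ for all $i\ge t$. The condition in Lemma 3(c) is open, so the true and modified values and gradients agree at these queries. They also agree when $\|\mathbf x\|>2R'$. By induction the two runs coincide, and the output is bad. This proves the claim. Averaging gives a fixed choice of the $e_i$ with the same failure probability.

Now take $A=N$ and $x_0=0$, and rescale the payoff to $\frac{La^2}{L_0}g(\mathbf x/a,\mathbf y/a)$, where

$$a=\frac{C_1\gamma\sqrt N}L,\qquad m=\Big\lfloor\frac D{68a}\Big\rfloor,$$

and $C_1$ is a large absolute constant. The payoff is $L$-smooth, and the dual diameter is at most $D$.

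- **(SC).** Take $B=1$ and $N=\lfloor\sqrt{\kappa/(68L_0)}\rfloor$. The value function is $\sigma$-strongly convex. Its minimizer has norm at most $64aN^{3/2}=O(\sqrt{\varepsilon/\sigma})$, which is at most $R$ by assumption. Bad points have gap at least $La^2N/(3L_0)>\varepsilon$.
- **(C).** Use the preceding instance with $\sigma=C\varepsilon/R^2$.
- **(WC).** Take $N=\lceil C\sqrt\kappa\rceil$, so that the value function is $\rho$-weakly convex. Bad points have envelope gradient at least $La/(3L_0\sqrt N)>\varepsilon$. The initial gap is $O(La^2NB)=O(B\varepsilon^2/\rho)$, so we can take $B=\lfloor cS\rfloor$.

In every case $N=\Theta(\sqrt\kappa)$ and $B=\Theta(S)$. Therefore

$$M-1\ge BN(m+1)\ge cBN\Big(1+\frac Da\Big)\ge cS\Big[\kappa^{1/2}+\kappa^{1/4}\frac{LD}\gamma\Big].\qquad∎$$

## 5 Stochastic gradients

Now suppose that each call returns only an unbiased estimate of $\nabla g$, with variance at most $\nu^2$ and fresh randomness.

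**Theorem 4.** *In setting (C), let $R\le D$ and $\varepsilon\le c\min(LR^2,\nu R)$. Put $Q=\nu^2L^2D^2R^4/\varepsilon^4$.*

*(a) Some algorithm has expected error at most $\varepsilon$ and makes $\widetilde O(Q)$ calls in expectation.*

*(b) Every algorithm making at most $cQ$ calls has error greater than $\varepsilon$ with probability at least $3/4$, for some instance and oracle.*

*Proof.* **(a)** We use the multilevel estimator of [ACJJS21, HCH21] and the following result of [JNT11]. For an $O(L)$-smooth convex–concave problem on a domain of diameter $O(D)$, stochastic Mirror-Prox has expected duality gap $O(LD^2/k+\nu D/\sqrt k)$ after $k$ calls.

Let $\|w-x_0\|\le R$. By (3), $\|\hat x-w\|\le2R$, so $\|\nabla F(w)\|\le G:=4LR$. Apply Mirror-Prox to $g(x,y)+L\|x-w\|^2$ over $\|x-w\|\le2R$. For $\eta\le G$, inequality (2) gives an estimate of $\nabla F(w)$ with mean squared error at most $\eta^2$, at cost

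$$O\big(L^2D^2/\eta^2+\nu^2L^2D^2/\eta^4\big).$$

Let $v_j$ be this estimate for $\eta_j=2^{-j}G$, with $v_0=0$. Let $J$ be the first index with $\eta_J\le\varepsilon/(8R)$. For $1\le j\le J$, return $v=4^j(v_j-v_{j-1})$ with probability $4^{-j}$. With the remaining probability, return $0$.

This estimator has bias at most $\eta_J$ and $\mathbb E\|v\|^2\le9JG^2$. Its expected cost is $O(L^2D^2(J+\nu^2/\eta_J^2)/G^2)$.

Run $k$ steps of averaged projected SGD on $F$ over $\|w-x_0\|\le R$. The expected error is at most $3RG\sqrt{J/k}+2R\eta_J$. This is at most $\varepsilon/2$ for some $k=O(JG^2/\eta_J^2)$. Since $\eta_J\le\nu$, the total expected cost is $\widetilde O(Q)$. A final proximal solve with expected gap $\varepsilon/2$ transfers the guarantee from $F$ to $f$ within the same budget.

**(b)** Use (8) with $B=N=m=1$, so that $z=(x_1,y_{1,0},y_{1,1},x_2)$. Set

$$a=\frac{200L_0\varepsilon}{LR},\qquad A=\frac R{64a}\ge5,\qquad b=\frac D{68}\ge a.$$

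Take $R'\ge b/a$ large enough for Lemma 4, and rescale the payoff to $\frac{La^2}{L_0}g(\mathbf x/a,\mathbf y/b)$. This is an instance of (C). Bad points have gap at least $La^2A/(3L_0)>\varepsilon$.

Let $\psi$ be the rescaled version of the single term $-\beta\,\omega(\mathbf x)\,\phi(z_2-z_3)$. Then $\|\nabla\psi\|\le G_\psi:=CLa^2/D$ on the whole domain. Writing $g$ for the rescaled payoff, let the oracle return

$$\nabla(g-\psi)+\frac\chi{p_0}\nabla\psi,\qquad \chi\sim\mathrm{Bernoulli}(p_0),\qquad p_0=\frac{G_\psi^2}{\nu^2}=\Theta(1/Q).$$

The assumption on $\varepsilon$ ensures $p_0\le1$. The oracle is unbiased, with variance at most $\nu^2$.

In at most $1/(10p_0)$ calls, all the coins $\chi$ are zero with probability at least $0.9$. The algorithm then sees only $\nabla(g-\psi)$. By (7), $g-\psi$ does not depend on $z_3$ or $z_4$ while both are smaller than $\tau$ in absolute value. As in Section 4.3, couple the run with one that is independent of $e_3$ and $e_4$. For large $n$, the output is bad with probability at least $0.9^2>3/4$. ∎

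## 6 Conclusion

Convexity of the value function suffices for acceleration in smooth minimax optimization, but it does not give the convex–concave rates. With exact gradients the loss is $\kappa^{1/4}$, and a deterministic method attains the resulting rate. With noisy gradients the exponent doubles. The remaining gaps are the logarithmic factors and the factor $\kappa^{o(1)}$ in the lower-order term. Algorithm 1 also has large constants, so a practical version remains to be found.

## Appendix

### A Proof of Lemma 1

Let $G(x,y)=g(x,y)+L\|x-w\|^2$ and $h(y)=\min_xG(x,y)\le F(w)$. In $x$, the function $G$ is $L$-strongly convex and $3L$-smooth. Set

$$k=1+\lceil10LD/\eta\rceil,\qquad \zeta=\frac{\eta^2}{32Lk},\qquad a_t=\frac t{6L},\qquad A_t=\frac{t(t+1)}{12L}.$$

Start at any $y_0=z_0\in\mathcal Y$. At step $t$, let $u_t=(A_{t-1}y_{t-1}+a_tz_{t-1})/A_t$. Run gradient descent on $G(\cdot,u_t)$ from $w$ until $\|\nabla_xG(x_t,u_t)\|^2\le2L\zeta$. Then $G(x_t,u_t)\le h(u_t)+\zeta$. Put

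$$\ell_t(y)=G(x_t,u_t)+\langle\nabla_yG(x_t,u_t),y-u_t\rangle,$$

$$z_t=\mathcal P_{\mathcal Y}(z_{t-1}+a_t\nabla\ell_t),\qquad y_t=(A_{t-1}y_{t-1}+a_tz_t)/A_t.$$

Concavity gives $\ell_t\ge G(x_t,\cdot)\ge h$. For a reverse bound, take any $(x,y)$. Let $d=\|y-u_t\|$, and let $e$ be the distance from $x$ to the minimizer of $G(\cdot,u_t)$. Smoothness and strong convexity give

$$G(x,y)\ge\ell_t(y)-\zeta+\tfrac L2e^2-L\big(e+\sqrt{2\zeta/L}\big)d-\tfrac L2d^2\ge\ell_t(y)-2\zeta-\tfrac{3L}2d^2.$$

Use this at $y_t$, and note that $3La_t^2\le A_t$. For every $y\in\mathcal Y$,

$$\begin{aligned}A_th(y_t)&\ge A_{t-1}h(y_{t-1})+a_t\ell_t(z_t)-\tfrac12\|z_t-z_{t-1}\|^2-2\zeta A_t\\&\ge A_{t-1}h(y_{t-1})+a_t\ell_t(y)+\tfrac12\|z_t-y\|^2-\tfrac12\|z_{t-1}-y\|^2-2\zeta A_t.\end{aligned}$$

Sum over $t\le k$ and put $\bar x=\sum_ta_tx_t/A_k$. Convexity of $G(\cdot,y)$ yields

$$G(\bar x,y)\le h(y_k)+\frac{6LD^2}{k^2}+2k\zeta\le F(w)+\frac{\eta^2}{8L}.$$

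Maximizing over $y$ gives the claimed accuracy.

Finally, $G$ has a saddle point $(\hat x,\hat y)$, at which $\nabla_xG=0$. Hence $\|\nabla_xG(w,u_t)\|\le\frac32\|\nabla F(w)\|+LD$. Each of the $k$ runs of gradient descent therefore takes $O(\log(2+(LD+\|\nabla F(w)\|)/\eta))$ calls. ∎
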